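# A LITTLE REWARD REGRESSION STABILIZES OFF-POLICY LEARNING OF SUCCESSOR FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SF-Bellman learns successor features (SFs) by temporal-difference (TD) updates. At the same time, it fits the task vector with a Bellman loss of weight $\eta$ and a reward regression loss of weight $1-\eta$. Existing theory freezes the SFs and certifies off-policy stability only below a threshold on $\eta$. We analyze the joint algorithm and show that it needs no such threshold. With tabular SFs and a small random initialization, its time-averaged value error vanishes for every $\eta\in(0,1)$, every Markov chain and every positive sampling distribution. This holds even when the reward switches adversarially within a $k$-dimensional space, and $\tilde O(k/\sqrt{1-\gamma})$ features suffice. Both endpoints can fail: on a star chain, $\eta=0$ learns nothing and $\eta=1$ stays away from the true value forever. The guarantee extends to linear SFs over stable base features and, with more features, to control.

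## 1 INTRODUCTION

Successor features express a Q-function as $\psi(s,a)^\top w$, so that a new reward can be handled by changing the task vector $w$ (Barreto et al., 2017). Anonymous (2027) interpolates between two estimators of $w$: reward regression ($\eta=0$) and the projected Bellman equation ($\eta=1$). For exact, fixed SFs, that paper proves that a larger $\eta$ improves the approximation bound. It certifies off-policy convergence when $\eta$ is below an instance-dependent threshold.

Its algorithm, SF-Bellman, also learns $\psi$, through the scalar TD loss of Chua et al. (2024). The resulting dynamics are nonlinear and are not a gradient flow, and the fixed-feature analysis does not apply to them. In the reported continual-learning experiments, $\eta=0.99$ has a higher mean final score than either endpoint. This raises two questions. Does the joint algorithm converge, and how can such a small regression weight matter?

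We answer both for linearly parameterized SFs. **i)** For every $\eta\in(0,1)$, the sampled, single-timescale algorithm tracks the value of a switching reward from a small random initialization, with polynomially many samples. **ii)** The required number of features is only polylogarithmic in the size of the state space, and the learned features retain all recurring tasks. **iii)** The conclusion fails at both endpoints. **iv)** Analogous guarantees hold for Q-learning in finite-horizon MDPs and, with a target network, in all linear MDPs.

The reward features need not predict the reward at all. In directions that the rewards do not use, reward regression acts as weight decay on $w$. This breaks a conservation law, so that a persistent Bellman residual would force a determinant of the SFs to grow exponentially. A second identity shows that the SFs grow at most polynomially, under any sampling distribution.

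## 2 PRELIMINARIES

**Notations.** $|\cdot|$: Euclidean norm; $\|\cdot\|$, $\|\cdot\|_F$: operator and Frobenius norms; $\|\cdot\|_{L^2}$: the $L^2$ norm over the time interval $[0,T]$; $u^*$: conjugate transpose; $c$: a sufficiently large absolute constant.

**Markov decision process.** We consider a finite MDP with transition kernel $\mathcal P$ and discount $\gamma\in(0,1)$. A policy $\pi$ induces the state-action transition matrix $P^\pi$. At step $i$ we draw a fresh sample $(s_i,a_i)\sim\mu$, $s_i'\sim\mathcal P(\cdot\mid s_i,a_i)$, $a_i'\sim\pi(\cdot\mid s_i')$. We assume $\mu>0$ and write $D=\operatorname{diag}(\mu)$.

The reward function satisfies $|r|\le1$ and belongs to a fixed $k$-dimensional linear space $\mathcal R$. It may switch, possibly depending on the past. The learner is told neither $\mathcal R$ nor the switching times.

**Successor features.** Let $x(s,a)\in\mathbb R^n$ be base features with $|x|\le1$, stacked as the rows of $X$. We parameterize $\psi(s,a)=U^\top x(s,a)$ with $U\in\mathbb R^{n\times d}$ and write $\Psi=XU$. Tabular SFs correspond to $X=I$.

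The reward feature $\phi_i\in\mathbb R^d$ is a fixed bounded function of the transition and, optionally, of independent noise. We assume it is whitened: $\mathbb E[\phi\phi^\top]=I$. Appending independent random signs increases $d$ and preserves this property.

With step size $\beta$ and learning-rate ratio $\alpha>0$, SF-Bellman performs the simultaneous updates

$$
\begin{aligned}
\delta_i&=r_i+\gamma\,\psi(s_i',a_i')^\top w-\psi(s_i,a_i)^\top w,\\
U&\leftarrow U+\beta\alpha\,\delta_i\,x(s_i,a_i)\,w^\top,\\
w&\leftarrow w+\beta\big[\eta\,\delta_i\,\psi(s_i,a_i)+(1-\eta)\,\phi_i(r_i-\phi_i^\top w)\big].
\end{aligned}\tag{1}
$$

We start from $w_0=0$. Unless stated otherwise, $U_0$ has i.i.d. $\mathcal N(0,\sigma^2/(nd))$ entries.

Iterate $i$ occupies the time interval $[i\beta,(i+1)\beta)$. Let $R_t$ be the expected reward vector at time $t$, and set

$$\lambda=1-\eta,\qquad \bar w_t=\mathbb E[\phi\, r_t],\qquad M=X^\top D(I-\gamma P^\pi)X .$$

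The *mean dynamics* of (1) are

$$
\dot U=\alpha\,g\,w^\top,\qquad \dot w=\eta\,U^\top g+\lambda(\bar w_t-w),\qquad g=X^\top DR_t-MUw .\tag{2}
$$

Here $\|M\|\le2$, and $|\bar w_t|\le1$ by Bessel's inequality.

**Related works.** Linear TD converges on-policy (Tsitsiklis and Van Roy, 1997) and can diverge off-policy (Baird, 1995). With fixed features, sufficiently strong regularization restores stability but biases the solution, sometimes severely (Manek and Kolter, 2022).

For learned features, Brandfonbrener and Bruna (2020) use homogeneity to bound the on-policy mean dynamics. Tang and Munos (2023) show that end-to-end linear TD decreases the value error on reversible chains. Le Lan et al. (2023) characterize the critical representations when the head is solved exactly. Settai et al. (2026) prove convergence of noisy infinite-width TD to a regularized equilibrium under a stability condition.

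In supervised meta-learning, Saunshi et al. (2020) and Collins et al. (2022) show that two-layer linear networks learn a shared subspace from sampled tasks with known boundaries. We know of no earlier global guarantee that combines off-policy bootstrapping, learned features at finite width and adversarial task switches. Table 1 compares the closest results.

*Table 1: Guarantees for TD learning with a linear head.*

| Work | Features | Setting | Conclusion |
|---|---|---|---|
| Anonymous (2027) | Fixed | Off-policy, $\eta$ below a threshold | Convergence |
| Brandfonbrener and Bruna (2020) | Learned | On-policy | Liminf bounds; convergence for well-conditioned kernels |
| Tang and Munos (2023) | Learned | On-policy, reversible | Decreasing error |
| Le Lan et al. (2023) | Learned | Head solved exactly | Critical points and instability |
| This paper | Learned | Off-policy, any $\eta\in(0,1)$, switching rewards | Vanishing average error |

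## 3 CONVERGENCE OF THE JOINT UPDATE

In this section we state the condition on the base features and then give the main guarantee.

### 3.1 Stability of the Base Features

**Assumption 3.1.** There is a symmetric $E\succ0$ such that $u^\top EMu\ge|u|^2$ for all $u\in\mathbb R^n$.

By Lyapunov's theorem, this says that $-M$ is Hurwitz, that is, ordinary TD with the base features is stable. It places no condition on the task vector update for any particular $\Psi$. Let $\chi$ be the least constant with $|u^*EMu|\le\chi\operatorname{Re}(u^*EMu)$ for all $u\in\mathbb C^n$. Then $1\le\chi\le2\|E\|$.

**Lemma 3.2.** *Suppose that either (i) $X=I$ and $\mu$ is arbitrary, or (ii) $X$ has full column rank and $\mu$ is stationary for $P^\pi$. Then Assumption 3.1 holds with*

$$\chi\le(1-\gamma)^{-1/2},\qquad \|E\|\le2\big[(1-\gamma)\lambda_{\min}(X^\top DX)\big]^{-2}.$$

Appendix A.1 contains the proof. The target at time $t$ is $Q_t=X\theta_t$, where $\theta_t=M^{-1}X^\top DR_t$. For $X=I$ this is the true $Q^\pi$ of the current reward. In general it is the TD fixed point in the full base class. We measure

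$$\operatorname{Err}(T)=\frac1T\int_0^T\|\Psi_tw_t-Q_t\|_\infty^2\,dt .$$

### 3.2 Tracking for Every Interior $\eta$

Fix any number

$$\kappa\ge\max\{3,\ n,\ d,\ \|E\|,\ \sup|\phi|,\ \alpha,\ 1/\alpha,\ 1/\eta,\ 1/(1-\eta)\}.$$

We call a run *admissible* if $T\ge1$, $0<\sigma\le\kappa^{-c}$, and it follows either the mean dynamics (2) or the sampled update (1) with $\beta\le(\sigma/(\kappa T))^c$ and $T/\beta\in\mathbb N$. Let $\mathcal V_\infty\subseteq\mathbb R^n$ be the smallest $M$-invariant subspace that contains $X^\top DR$ for every reward in $\mathcal R$.

**Theorem 3.3 (Global tracking).** *Let Assumption 3.1 hold, let $\eta\in(0,1)$, and suppose*

$$d\ \ge\ k+\min\big\{\dim\mathcal V_\infty,\ \ c\,k\,\chi\log^2(\kappa T)\big\}.$$

*Consider an admissible run whose reward has at most $J$ constant segments on $[0,T]$. With probability at least $1-3/\kappa$,*

$$
\operatorname{Err}(T)\le\kappa^c\,\Lambda\,\frac{\sqrt T+J^{2/3}}{T},\qquad \Lambda:=\log(\kappa T/\sigma).\tag{3}
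$$

*For the mean dynamics with $d\ge k+\dim\mathcal V_\infty$, the bound holds simultaneously for all $T\ge1$.*

The proof occupies Appendices A.2–A.5. The error is $\tilde O(T^{-1/2})$ for a fixed reward. It is $\tilde O(T^{-1/3})$ when the reward switches once per unit of time, so the average cost of a switch tends to zero. The bound has no term for how well $\phi$ represents the reward.

The argument has three steps.

1. The derivative of $\operatorname{tr}(U^\top EU)$ involves the residual reweighted by $E$, however $w$ moves. This bounds the growth of $U$ and reduces the theorem to bounding a time integral of $g$.
2. The residual $g$ stays close to a fixed subspace of dimension $\tilde O(k\chi)$.
3. On that subspace, the integrated square of a moving average of $g$ is bounded by the growth of a log-determinant. This growth is logarithmic in $T$ by the first step.

**Remark 3.4 (Weight decay without bias).** If $\phi$ is uncorrelated with the rewards, then (2) is semi-gradient TD on a two-layer linear network with weight decay $\lambda$ on the head. Theorem 3.3 applies for arbitrarily small $\lambda>0$, and its target is the *unregularized* solution.

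Tracking the current task does not by itself rule out forgetting. The next result shows that one $d$-dimensional representation comes to contain the values of all recurring tasks, as exact SFs of those rewards would.

**Corollary 3.5 (Retention).** *In Theorem 3.3, suppose $J\le\kappa T$. Suppose also that $[0,T]$ is partitioned into windows of length at most $\kappa$, and that in every window each of the rewards $r^1,\dots,r^m$ is active for total time at least one. Let $Q^1,\dots,Q^m$ be their targets. On the same event,*

$$\frac1T\int_0^T\max_l\min_{w}\|\Psi_tw-Q^l\|_\infty\,dt\le\kappa^c\Lambda\,T^{-1/9}.$$

See Appendix A.6 for the proof.

## 4 FAILURE AT THE ENDPOINTS

We now show that neither endpoint can be added to Theorem 3.3.

**The star chain.** The example follows the pattern of Baird (1995). There is one action, and there are 16 leaves and one hub. Every state moves to the hub. Take $\gamma=0.9$, uniform $\mu$ and $X=I$. The reward is $-0.65$ at the leaves and $0.1$ at the hub, so $Q^\pi$ equals $1/4$ at the leaves and $1$ at the hub. Let $\phi$ consist of $d=3$ whitened functions that vanish at the hub and sum to zero over the leaves.

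**Theorem 4.1.** *For every $\alpha>0$, the mean dynamics on the star chain satisfy the following.*

*(i) If $\eta=0$, then $\Psi_tw_t=0$ for all $t$.*

*(ii) If $\eta=1$, there are $\sigma_0,\epsilon_0>0$ such that every $U_0$ with $\|U_0\|_F\le\sigma_0$ gives $\|\Psi_tw_t-Q^\pi\|_\infty\ge\epsilon_0$ for all $t$. This remains true for every $d$.*

*(iii) If $0<\eta<1$ and $\sigma\le\kappa^{-c}$, then $\operatorname{Err}(T)\to0$ with probability at least $1-3/\kappa$.*

Pure Bellman learning has a second limitation, which is present even on-policy.

**Proposition 4.2.** *Let Assumption 3.1 hold and let $\eta=1$. Let two rewards with different targets alternate every unit of time. For every $\alpha$, $d$ and $U_0$, the mean dynamics satisfy $\liminf_{T\to\infty}\operatorname{Err}(T)>0$.*

Both results are proved in Appendix B. At $\eta=1$ the matrix $U^\top U-\alpha ww^\top$ is conserved, and this limits the speed of adaptation however often a task returns. At fixed learning rates and sufficient width, the total error under alternation is therefore $\Omega(T)$ for $\eta=1$ and $\tilde O(T^{2/3})$ for $\eta=0.99$.

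## 5 ONLINE CONTROL

We now replace the bootstrap term in $\delta_i$ by $\gamma\max_a\psi(s_i',a)^\top w$ and let $Q_t$ be the optimal Q-function of the current reward. In (2), $g$ becomes the corresponding mean $\mathbb E[\delta_i\,x(s_i,a_i)]$. The sampling distribution $\mu>0$ remains arbitrary.

Call an MDP *finite-horizon* if every trajectory reaches a terminal state within a bounded number of steps. Terminal states have value zero and are omitted from the state space.

**Theorem 5.1.** *In a finite-horizon MDP with $X=I$, $d\ge n+k$ and $\eta\in(0,1)$, every admissible run satisfies (3) with probability at least $1-3/\kappa$. Here $\kappa$ is defined with the matrix $E$ of Appendix C.1.*

The norm of this $E$ can be exponential in the horizon. A target network removes that dependence and the finite-horizon restriction.

Let $\mathcal T$ be the Bellman optimality operator of a fixed reward. Suppose that $\Sigma=X^\top DX\succ0$ and that $\mathcal TQ\in\operatorname{col}(X)$ for every $Q$. The latter holds in every tabular MDP and every linear MDP (Jin et al., 2020). At times $0,\tau,2\tau,\dots$, copy $\Psi w$ into $\bar Q$ and clip it to $[-\frac1{1-\gamma},\frac1{1-\gamma}]$, as in Chen et al. (2023). Use $\gamma\max_a\bar Q(s_i',a)$ as the bootstrap term. In the sampled case, $\tau$ is a multiple of $\beta$.

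**Theorem 5.2.** *Let $d\ge n+1$, $\eta\in(0,1)$ and $\tau>0$. Define $\kappa$ with $E=\Sigma^{-1}$, and require also $\kappa\ge\max\{\tau,1/\tau,1/(1-\gamma)\}$. Every admissible run satisfies $\operatorname{Err}(T)\le\kappa^c\Lambda\,T^{-1/6}$ with probability at least $1-3/\kappa$.*

Appendix C contains the proofs. The period $\tau$ is arbitrary and need not grow with the desired accuracy.

## 6 CONCLUSION

When sufficiently many linear SFs are learned together with the task vector, every interior value of $\eta$ gives global tracking over stable base features, while both endpoints can fail. Reward regression contributes through its decay term, even when it predicts nothing about the reward.

Our guarantees concern time averages, and their polynomial factors are not optimized. The analysis assumes fixed whitened reward features. Deep SF networks, last-iterate convergence, and discounted control without a target network remain open.

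## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.2

In case (i), let $\nu=(I-\gamma P^{\pi\top})^{-1}\mu$ be the emphatic weighting of Sutton et al. (2016). Entrywise, $\mu\le\nu\le1/(1-\gamma)$. In case (ii), let $\nu=\mu$.

In both cases $\gamma P^{\pi\top}\nu\le\nu$. Jensen's inequality then gives $\|\gamma P^\pi y\|_\nu\le\sqrt\gamma\,\|y\|_\nu$ in the $\nu$-weighted Euclidean norm. Hence, for complex $y$,

$$y^*\operatorname{diag}(\nu)(I-\gamma P^\pi)y=\|y\|_\nu^2\,(1-\zeta)\quad\text{for some }|\zeta|\le\sqrt\gamma .$$

On this disk, $\operatorname{Re}(1-\zeta)\ge(1-\gamma)/2$ and $\operatorname{Re}(1-\zeta)\ge\sqrt{1-\gamma}\,|1-\zeta|$.

Put $y=Xu$ and $m_0=\frac12(1-\gamma)\lambda_{\min}(X^\top DX)$. The claims follow with $E=\operatorname{diag}(\nu)D^{-1}/m_0$ in case (i) and $E=I/m_0$ in case (ii). ∎

### A.2 Perturbed Trajectories and the Energy Identity

Write $e=\theta_t-Uw$. Except in Appendix A.3, we use only the following property of $g$.

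> **(H)** The target $\theta_t$ has at most $J$ constant segments and $|\theta_t|\le\kappa^2$. Moreover, $\frac12I\preceq E\preceq\kappa I$, $\ g^\top Ee\ge|e|^2$ and $|g|\le2|e|$.

For policy evaluation, $g=Me$ and (H) follows from Assumption 3.1. Testing the assumption on eigenvectors of $E$ gives $E\succeq\frac12I$. Testing it on $\theta_t$, with $|M\theta_t|\le1$, gives $|\theta_t|\le\kappa$.

A *$\Delta$-trajectory* is an absolutely continuous path from $(U_0,0)$ that satisfies the two differential equations in (2) up to errors of Frobenius norm at most $\Delta$. We write $O_*(\Delta)$ for any quantity bounded by $(\kappa T/\sigma)^{O(1)}\Delta$. All implied constants are absolute.

We take $\Delta\le(\sigma/(\kappa T))^{c'}$ with $c'$ a large absolute constant. Each of the finitely many $O_*(\Delta)$ terms below is then smaller than any prescribed fixed power of $\sigma/(\kappa T)$. Throughout, we work on the event

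$$\|U_0\|_F^2\le\kappa\sigma^2,\tag{4}$$

which has probability at least $1-1/\kappa$ by Markov's inequality.

The first lemma is a weighted form of the homogeneity identity of Brandfonbrener and Bruna (2020).

**Lemma A.1.** *Under (H), a $\Delta$-trajectory on $[0,t]$ with $t\le T$ satisfies*

$$\|U_t\|_F^2+|w_t|^2+\int_0^t|w|^2\le\kappa^{O(1)}T,\qquad \int_0^t|e|^2\le1+\int_0^tg^\top E\theta .$$

*Proof.* For $\Delta=0$,

$$\frac{d}{dt}\frac{\operatorname{tr}(U^\top EU)}{2\alpha}=g^\top EUw\le g^\top E\theta-|e|^2\le\kappa^6,\tag{5}$$

$$\frac d{dt}\Big(|w|^2-\frac\eta\alpha\|U\|_F^2\Big)=2\lambda\,w^\top(\bar w-w)\le\lambda(1-|w|^2).$$

By (4), the initial value of the quantity differentiated in (5) is at most $\kappa^3\sigma^2/2\le1/2$. Integration gives both claims.

For $\Delta>0$, the additional terms are $O_*(\Delta)$ until $\|U\|_F^2+|w|^2$ first reaches twice the bound just obtained. The same integration shows that this time is never reached. ∎

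### A.3 The Residual Is Almost Low-Dimensional

We combine the passivity of the least-mean-squares update (Hassibi et al., 1996) with the alternating-direction identity used for Lyapunov equations (see Beckermann and Townsend, 2017).

We also use the theorem of Crouzeix and Palencia (2017). For an operator $M$ on a finite-dimensional Hilbert space and a rational function $\varphi$ without poles in its numerical range $W(M)$, it states that $\|\varphi(M)\|\le(1+\sqrt2)\sup_{W(M)}|\varphi|$.

**Lemma A.2.** *For policy evaluation, there is a deterministic subspace $\mathcal V\subseteq\mathcal V_\infty$ of dimension $O(k\chi\log^2(\kappa T))$ such that every $\Delta$-trajectory satisfies*

$$\|\operatorname{dist}(g,\mathcal V)\|_{L^2}\le\kappa^{-5}.\tag{6}$$

*Proof.* Fix the path $w$. We first remove the effect of the initialization. Let $U''$ solve $\dot U''=\alpha g''w^\top$ with $g''=-MU''w$ and $U''_0=U_0$. Identity (5) with $\theta=0$ gives

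$$\|g''\|_{L^2}^2\le4\|U''w\|_{L^2}^2\le2\kappa^3\sigma^2 .$$

Put $g'=g-g''$. By Lemma A.1, $\|g'\|_{L^2}\le(\kappa T)^{O(1)}$.

Define a bounded operator on $L^2[0,T]$ by $(\mathcal Kh)_t=\alpha\int_0^t(w_s^\top w_t)h_s\,ds$. It satisfies

$$\langle h,\mathcal Kh\rangle=\frac\alpha2\Big|\int_0^Th_tw_t\,dt\Big|^2\ge0 .$$

Hence, for $\omega>0$, both $(I+\omega\mathcal K)^{-1}$ and $\mathcal C_\omega=(I-\omega\mathcal K)(I+\omega\mathcal K)^{-1}$ are contractions. We let these operators act coordinatewise on vector-valued functions, so they commute with constant matrices.

The function $b_t=X^\top DR_t$ takes values in a fixed space $\mathcal B$ of dimension at most $k$. Since $g'=b-M(U-U'')w$ and $(U-U'')w=\mathcal Kg'+O_*(\Delta)$,

$$(I+M\mathcal K)g'=b+O_*(\Delta).$$

Let $\Theta_\omega=(M-\omega I)(M+\omega I)^{-1}$. By Assumption 3.1, it is a contraction in the inner product defined by $E$. Products of these matrices therefore have Euclidean operator norm at most $\sqrt{2\kappa}$. The identity

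$$(M+\omega I)(I+\omega\mathcal K)-(M-\omega I)(I-\omega\mathcal K)=2\omega(I+M\mathcal K)$$

yields, with the error measured in $L^2$,

$$g'=(I-\Theta_\omega)(I+\omega\mathcal K)^{-1}b+\Theta_\omega\mathcal C_\omega g'+O_*(\Delta).$$

Substitute this equation into itself with shifts $\omega_1,\dots,\omega_q$. All terms that contain $b$ take values in

$$\mathcal V=\sum_{j=1}^q\Theta_{\omega_1}\cdots\Theta_{\omega_{j-1}}(I-\Theta_{\omega_j})\,\mathcal B\ \subseteq\ \mathcal V_\infty ,$$

which has dimension at most $kq$. The remaining terms have $L^2$ norm at most

$$\|\Theta_{\omega_1}\cdots\Theta_{\omega_q}\|\,\|g'\|_{L^2}+q\,O_*(\Delta).$$

It remains to choose the shifts. Every $\zeta$ in the numerical range of $M$ for the $E$-inner product satisfies $1/\kappa\le|\zeta|\le4\kappa$ and $\operatorname{Re}\zeta\ge|\zeta|/\chi$. Use each shift $2^j/\kappa$ with $0\le j\le\log_2(4\kappa^2)$ exactly $m$ times. For each such $\zeta$, some shift satisfies $\omega\le|\zeta|\le2\omega$, and then

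$$\Big|\frac{\zeta-\omega}{\zeta+\omega}\Big|^2=1-\frac{4\omega\operatorname{Re}\zeta}{|\zeta+\omega|^2}\le1-\frac8{9\chi}.$$

All other factors have modulus at most one. The Crouzeix–Palencia theorem gives

$$\|\Theta_{\omega_1}\cdots\Theta_{\omega_q}\|\le(1+\sqrt2)\sqrt{2\kappa}\;e^{-4m/(9\chi)}.$$

Taking $m=O(\chi\log(\kappa T))$ and using $\sigma\le\kappa^{-c}$ proves (6). ∎

### A.4 The Determinant Argument

Let $\mathcal V$ be a deterministic subspace of dimension $p\le d-k$, and let the rows of $\Pi\in\mathbb R^{p\times n}$ be an orthonormal basis of it. The vectors $\mathbb E[\phi r]$, $r\in\mathcal R$, span at most $k$ dimensions. We can therefore fix $O\in\mathbb R^{d\times p}$ with orthonormal columns orthogonal to all of them.

The matrix $\Pi U_0O$ has i.i.d. $\mathcal N(0,\sigma^2/(nd))$ entries. With probability at least $1-1/\kappa$, each of its columns is at distance at least $\sigma/(\kappa p\sqrt{nd})$ from the span of the others. The squared Frobenius norm of its inverse is the sum of the inverse squared distances. On this event, therefore,

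$$\sigma_{\min}(\Pi U_0O)\ge\sigma\kappa^{-7/2}.\tag{7}$$

The next lemma is the key step. It starts from the balancedness invariant of linear networks (Arora et al., 2018), which the regression term turns into an increasing quantity. Using the growth of the iterates as a potential also appears in analyses of Oja's algorithm (Price and Xun, 2024).

**Lemma A.3.** *Assume (H), (4), (6) and (7). For every Lipschitz $y:[0,T]\to\mathbb R^n$ with $|y_t|\le1$ and $y_T=0$,*

$$\int_0^Tg^\top y\le\kappa^{O(1)}\sqrt\Lambda\,\big(\sqrt T+\|\dot y\|_{L^2}+\|e\|_{L^2}\big).$$

*Proof.* If $p=0$, this follows from (6). Otherwise put $Y=UO/\sqrt\alpha$, $v=O^\top w/\sqrt\eta$ and $f=\sqrt{\alpha\eta}\,g$. Since $O^\top\bar w_t=0$,

$$\dot Y=fv^\top+O_*(\Delta),\qquad \dot v=Y^\top f-\lambda v+O_*(\Delta).$$

Use subscripts 1 and 2 for orthonormal coordinates in $\mathcal V$ and $\mathcal V^\perp$, so that $Y_1$ is a $p\times p$ matrix. Let $\vartheta=\kappa^{-4}$. By (4), (6) and (7), for every $u\in\mathbb R^p$,

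$$|Y_2(0)u|^2\le(1-\vartheta^2)\,|Y(0)u|^2,\qquad \|f_2\|_{L^2}^2\le\lambda\vartheta^2 .$$

*Step 1: $Y_1$ stays invertible.* Define

$$C_t=Y(0)^\top Y(0)+2\lambda\int_0^tvv^\top\ \succeq\ \sigma^2\kappa^{-8}I .$$

Differentiation shows that $Y^\top Y-vv^\top=C_t+O_*(\Delta)$. For a unit vector $u$, two applications of Cauchy–Schwarz give

$$
\begin{aligned}
|Y_2(t)u|&\le\sqrt{1-\vartheta^2}\,|Y(0)u|+\vartheta\Big(\lambda\int_0^t(v^\top u)^2\Big)^{1/2}+O_*(\Delta)\\
&\le\big((1-\vartheta^2/2)\,u^\top C_tu\big)^{1/2}+O_*(\Delta).
\end{aligned}
$$

Absorbing the $O_*(\Delta)$ terms, we obtain

$$G:=Y_1^\top Y_1-vv^\top\succeq\frac{\vartheta^2}4C_t,\qquad Y_2^\top Y_2\preceq C_t\preceq\frac4{\vartheta^2}G .$$

In particular, $G^{-1}$ and $Y_1^{-1}$ exist and have norm at most $(\kappa/\sigma)^{O(1)}$. The vector $h=Y_2^\top f_2$ satisfies

$$\int_0^T|Y_1^{-\top}h|^2\le\int_0^Th^\top G^{-1}h\le\frac4{\vartheta^2}\|f_2\|^2_{L^2}\le4\lambda.\tag{8}$$

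*Step 2: the vector $z=Y_1^{-\top}v$ is small in $L^2$.* Since $G=Y_1^\top(I-zz^\top)Y_1\succ0$, we have $|z|<1$ and

$$v^\top G^{-1}v=\frac{|z|^2}{1-|z|^2}\ge|z|^2 .$$

Moreover, $\dot G=2\lambda vv^\top-hv^\top-vh^\top+O_*(\Delta)$. Hence

$$
\begin{aligned}
\frac d{dt}\log\det G&=2\lambda\,v^\top G^{-1}v-2\,v^\top G^{-1}h+O_*(\Delta)\\
&\ge\lambda|z|^2-\lambda^{-1}h^\top G^{-1}h-O_*(\Delta).
\end{aligned}
$$

By Lemma A.1 and (7), $\log\det G_T-\log\det G_0\le O(p\Lambda)$. Integrating and using (8) gives

$$\|z\|_{L^2}^2\le\kappa^{O(1)}\Lambda.\tag{9}$$

*Step 3: $z$ is a moving average of $f_1$.* Differentiating $Y_1^\top z=v$ gives

$$f_1=\dot z+\lambda z+(z^\top f_1)z-Y_1^{-\top}h+O_*(\Delta).$$

Pair this with $y_1$ and integrate by parts. The boundary terms vanish because $z_0=0$ and $y_T=0$. Using $|z|\le1$, $|y|\le1$ and (8),

$$\int_0^Tf_1^\top y_1\le\|z\|_{L^2}\big(\|\dot y\|_{L^2}+\sqrt T+\|f\|_{L^2}\big)+3\sqrt T .$$

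Also $\int_0^Tf_2^\top y_2\le\sqrt T$. The lemma follows from (9) and $|g|\le2|e|$. ∎

### A.5 Proof of Theorem 3.3

If $d\ge k+\dim\mathcal V_\infty$, take $\mathcal V=\mathcal V_\infty$. Otherwise take the subspace of Lemma A.2. In both cases $\dim\mathcal V\le d-k$ and (6) holds. Events (4) and (7) hold together with probability at least $1-2/\kappa$, and in the first case they do not depend on $T$. The rest of the proof uses only (H), (4), (6) and (7).

*Deterministic bound.* Put $y_t=\kappa^{-3}E\theta_t$ on $[0,T]$ and $y_t=0$ afterwards. For $\ell>0$, let $\tilde y_t=\ell^{-1}\int_t^{t+\ell}y$. Then $|\tilde y|\le1$ and $\tilde y_T=0$.

Outside a set of measure at most $J\ell$, we have $\tilde y=y$ and $\dot{\tilde y}=0$. On that set, $|y-\tilde y|\le2$ and $|\dot{\tilde y}|\le2/\ell$. Lemma A.1, followed by Lemma A.3 for $\tilde y$, gives

$$\|e\|_{L^2}^2\le\kappa^{O(1)}\Big[1+\sqrt{J\ell}\,\|e\|_{L^2}+\sqrt\Lambda\big(\sqrt T+\sqrt{J/\ell}+\|e\|_{L^2}\big)\Big].$$

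Solving this quadratic inequality with $\ell=J^{-1/3}$ yields

$$\|e\|_{L^2}^2\le\kappa^{O(1)}\Lambda\,(\sqrt T+J^{2/3}).\tag{10}$$

This holds simultaneously for all $\Delta$-trajectories and all reward schedules. Since $\|Xe\|_\infty\le|e|$, the case $\Delta=0$ proves the theorem for the mean dynamics.

*Sampled update.* Write $Z_i=(U_i,w_i)$ and

$$Z_{i+1}=Z_i+\beta\big(F_i(Z_i)+N_i\big),$$

where $F_i$ is the vector field (2) at step $i$ and $N_i$ is a martingale difference. Let $\rho=(\kappa T)^{O(1)}\ge1$ be the bound on the norm of a $\Delta$-trajectory from Lemma A.1. Stop the process when $|Z_i|$ first exceeds $2\rho$.

On the ball of radius $3\rho$, the noise, the field and its Lipschitz constant are all at most $(\kappa T)^{O(1)}$. By Doob's $L^2$ inequality, with probability at least $1-1/\kappa$, every stopped sum $\beta\sum_{j<i}N_j$ with $i\le T/\beta$ has norm at most $(\kappa T)^{O(1)}\sqrt\beta$.

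Subtract these sums from $Z_i$ and interpolate linearly. The resulting path has derivative $F_i(Z_i)$ on the $i$-th interval, and stays within $(\kappa T)^{O(1)}\sqrt\beta$ of $Z_i$ there. Up to the stopping time, it is therefore a $\Delta$-trajectory with $\Delta=(\kappa T)^{O(1)}\sqrt\beta$, which is small enough when $c$ is large.

By Lemma A.1 this path has norm at most $\rho$, so the process is never stopped. Bound (10) applies to the path, and the iterates differ from it by $O_*(\Delta)$. ∎

### A.6 Proof of Corollary 3.5

It suffices to consider a $\Delta$-trajectory. For a window $I$, let $a_I=\int_I|e|^2$ and $b_I=\int_I|w|^2$. For $s,t\in I$,

$$\|U_t-U_s\|\le2\alpha\sqrt{a_Ib_I}+O_*(\Delta).$$

Write $Q^l=X\theta^l$. Let $w^l$ be the integral of $w_s$ over a subset of $I$ of measure one on which $r^l$ is active. Integrating $U_tw_s-\theta^l=(U_t-U_s)w_s-e_s$ over this subset gives

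$$|U_tw^l-\theta^l|\le\sqrt{a_I}\,(1+2\alpha b_I)+O_*(\Delta)\qquad(t\in I).$$

The choice $w=0$ has error at most $\kappa$. Since $\min\{A,B\}\le A^{2/3}B^{1/3}$, the integrand in the corollary is at most $\kappa^{O(1)}a_I^{1/3}(1+b_I)^{2/3}+O_*(\Delta)$ on $I$.

By (10), $\sum_Ia_I\le\kappa^{O(1)}\Lambda T^{2/3}$. By Lemma A.1, $\sum_I(1+b_I)\le\kappa^{O(1)}T$. Hölder's inequality now bounds the integral by $\kappa^{O(1)}\Lambda T^{8/9}$. ∎

## B PROOFS FOR SECTION 4

**Lemma B.1.** *For the mean dynamics with $\eta=1$, the estimate $\hat\theta=Uw$ satisfies $\dot{\hat\theta}=(K(\hat\theta)+\Xi_t)\,g$, where*

$$K(\theta)=\sqrt\alpha\,\big(|\theta|I+\theta\theta^\top/|\theta|\big),\qquad K(0)=0,\qquad \|\Xi_t\|\le3\|U_0\|^2 .$$

*Proof.* From (2), $\dot{\hat\theta}=(\alpha|w|^2I+UU^\top)g$ and $U^\top U=\alpha ww^\top+U_0^\top U_0$. The claim is immediate when $w=0$.

Otherwise put $u=Uw/|w|$. The conservation law gives

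$$\|UU^\top-uu^\top\|\le\|U_0\|^2,\qquad \alpha|w|^2\le|u|^2\le\alpha|w|^2+\|U_0\|^2 .$$

The number $\sqrt\alpha|\hat\theta|=\sqrt\alpha|w||u|$ lies between $\alpha|w|^2$ and $|u|^2$, so it is within $\|U_0\|^2$ of both. Since $u$ is parallel to $\hat\theta$, the claim follows. ∎

### B.1 Proof of Theorem 4.1

Let $\mathcal H$ be the plane of functions that are constant on the leaves. It is invariant under $M$ and contains $DR$. Thus $\dim\mathcal V_\infty\le2$, and (iii) follows from Lemma 3.2 and Theorem 3.3 with $k=1$. For (i), $\bar w=0$, so $w$ remains zero.

For (ii), use the orthonormal basis of $\mathcal H$ formed by one quarter of the indicator of the leaves and the indicator of the hub. In this basis $Q^\pi$ is $q^*=(1,1)^\top$, and $I-\gamma P^\pi$ is

$$A=\begin{pmatrix}1&-3.6\\0&0.1\end{pmatrix}.$$

Consider the planar field $F(q)=\frac1{17}K(q)A(q^*-q)$. Its Jacobian at $q^*$ is

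$$B=-\frac{\sqrt{2\alpha}}{17}\begin{pmatrix}1.5&0.5\\0.5&1.5\end{pmatrix}A=\frac{\sqrt{2\alpha}}{17}\begin{pmatrix}-1.5&5.35\\-0.5&1.65\end{pmatrix}.$$

The last matrix has trace $0.15$ and determinant $0.2$, so both eigenvalues of $B$ have positive real part. Choose $H\succ0$ with $HB+B^\top H=I$. For small $\varrho>0$, the ellipse

$$\mathcal E=\{q:(q-q^*)^\top H(q-q^*)\le\varrho^2\}$$

excludes the origin, and $F$ points strictly outward on its boundary.

Let $q$ be the component of $\hat\theta$ in $\mathcal H$, and let $U_\perp$ be the projection of the columns of $U$ onto $\mathcal H^\perp$. Since $P^\pi$ maps into $\mathcal H$ and $Q^\pi\in\mathcal H$,

$$\dot U_\perp=-\frac\alpha{17}\,U_\perp ww^\top .$$

Hence $\|U_\perp\|_F\le\sigma_0$ and $|\hat\theta-q|\le\sigma_0|w|$ at all times. The conservation law gives $\sqrt\alpha|w|^2\le|\hat\theta|\le|q|+\sigma_0|w|$.

Whenever $q\in\partial\mathcal E$, it follows that $|w|$ is bounded, uniformly in $d$ and $\sigma_0\le1$. By Lemma B.1, at those times $\dot q=F(q)+O(\sigma_0)$, with a constant that depends only on $\alpha$ and $\mathcal E$. For small $\sigma_0$, this velocity points strictly outward. Since $q_0=0$, the trajectory never enters $\mathcal E$. ∎

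### B.2 Proof of Proposition 4.2

Let $\varrho>0$ be the distance between the two values of $\theta_t$. By Lemma B.1, there is $L\ge\varrho$ such that $|\dot{\hat\theta}|\le L$ whenever $|e|\le\varrho$.

At each switch, $\hat\theta$ is at distance at least $\varrho/2$ from the outgoing or the incoming target. On the corresponding side of the switch, $|e|\ge\varrho/4$ throughout an interval of length $\varrho/(4L)\le1/4$. These intervals are disjoint. Finally, $X$ has full column rank because $M$ is invertible, so $\|Xe\|_\infty$ is at least a positive constant times $|e|$. ∎

## C PROOFS FOR SECTION 5

In both proofs we take $\mathcal V=\mathbb R^n$, so that (6) is trivial. The vector fields are Lipschitz on bounded sets, with the same polynomial bounds as before. Once (H) is verified, Appendix A.5 therefore gives (10) for both the mean dynamics and the sampled update.

### C.1 Proof of Theorem 5.1

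Let $W$ be the matrix with entries $W_{(s,a),(s',a')}=\mathcal P(s'\mid s,a)$. It is nilpotent. Define

$$\nu=\sum_{j\ge0}(\gamma^2W^\top)^j\mathbf 1,\qquad E=2\operatorname{diag}(\nu)D^{-1}\succeq2I .$$

Let $\theta_t=Q_t$ and $\xi=\mathcal TQ_t-\mathcal T(Uw)$, where $\mathcal T$ is the optimality operator of the current reward. Then $g=D(e-\xi)$, so $|g|\le2|e|$.

By Jensen's inequality, $\xi^2\le\gamma^2W(e^2)$, with squares taken entrywise. Since $\nu-\gamma^2W^\top\nu=\mathbf 1$,

$$g^\top Ee=2\sum\nu\,e\,(e-\xi)\ge\sum\nu\,(e^2-\xi^2)\ge|e|^2 .$$

At $Uw=0$ we have $|g|\le1$, so this inequality also gives $|\theta_t|\le\kappa$. Thus (H) holds, and (10) gives (3). ∎

### C.2 Proof of Theorem 5.2

Let $\bar Q_j$ be the target network on $[j\tau,(j+1)\tau)$, and define $\theta_t$ there by $X\theta_t=\mathcal T\bar Q_j$. Then $g=\Sigma e$ and $|\theta_t|\le\sqrt\kappa/(1-\gamma)\le\kappa^2$. Hence (H) holds with $E=\Sigma^{-1}$ and $J=\lceil T/\tau\rceil$. The vector $\bar w$ is fixed, so $d\ge n+1$ suffices in Appendix A.4. By (10),

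$$\|e\|_{L^2}^2\le\kappa^{O(1)}\Lambda T^{2/3}.\tag{11}$$

We next bound the error at the copy times. Within a period,

$$
\begin{aligned}
\frac d{dt}\frac{e^\top\Sigma e}2&=-\alpha|w|^2|g|^2-\eta|U^\top g|^2-\lambda\,g^\top U\bar w+\lambda\,g^\top Uw+O_*(\Delta)\\
&\le\frac1{4\eta}+\frac{\theta_t^\top\Sigma\theta_t}4+O_*(\Delta)\ \le\ \kappa^{O(1)}.
\end{aligned}
$$

Let $\epsilon_j$ be the left limit of $e^\top\Sigma e$ at the end of a completed period $j$. Averaging over the last $\ell\le\tau$ units of that period gives

$$\epsilon_j\le\frac1\ell\int_{j\tau}^{(j+1)\tau}|e|^2+\kappa^{O(1)}\ell .$$

With $\ell=\tau T^{-1/6}$, bound (11) yields $\sum_j\epsilon_j\le\kappa^{O(1)}\Lambda T^{5/6}$.

Let $Q^*$ be the optimal Q-function and put $a_j=\|\bar Q_j-Q^*\|_\infty$, so that $a_0\le2\kappa$. Clipping does not increase the distance to $Q^*$, and $\mathcal T$ is a $\gamma$-contraction. Therefore

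$$a_{j+1}\le\gamma a_j+\sqrt{\kappa\epsilon_j}+O_*(\Delta).$$

Young's convolution inequality gives $\sum_ja_j^2\le\kappa^{O(1)}\Lambda T^{5/6}$. During period $j$ we have $\|\Psi_tw_t-Q^*\|_\infty\le|e_t|+a_j$. Squaring, integrating and applying (11) completes the proof. ∎
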